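\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccnt}{C_{\mathrm{cnt}}}
\newcommand{\Cind}{C^{\mathrm{ind}}}

\begin{document}

\title{CLAM: Reducing Every Finite Aggregate Function to Counting in Coded MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded MapReduce schemes for general aggregate functions reach a constant load by storing most of a job on each of its owners. When jobs are spread over many servers, sums can still be coded across jobs, because they can be subtracted. A general combiner has no subtraction. We show that on short words this costs little. Let each job have $N$ subfiles, and let the combiner be any commutative monoid on $b$-bit words, applied wordwise to long intermediate values. On every file placement, a zero-error interactive shuffle with common randomness obtains each output word by broadcasting $O(b^3\log N)$ input words in expectation and then computing one sum of vectors in $\{-1,0,1\}^b$. Up to factors and additive terms polynomial in $b$ and $\log N$, the optimal load depends on the combiner only through two integers, its index and its period.

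As an application, spread each job evenly over $K=Nr$ servers, where $N$ and the replication $r\ge\log N$ are powers of two. For a suitable placement of $2^{O(r)}N^{O(\log\log N)}$ jobs, every combiner has load polynomial in $b$ and $\log N$. If the inputs are independent with known laws, the optimal load for the worst such laws is $1/r$, up to factors polynomial in $b$ and $\log K$.
\end{abstract}

\section{Introduction}

A MapReduce cluster \cite{DG} maps stored subfiles to intermediate values, shuffles those values over the network, and reduces them to outputs. The shuffle is often the expensive step, and there are two standard ways to shorten it. A \emph{combiner} merges values of the same function before they are sent; it only has to be associative and commutative. \emph{Coded multicasting} \cite{CDC} stores each subfile $r$ times and divides the traffic by $r$.

Compressed Coded Distributed Computing (CCDC) \cite{CCDC} uses both techniques on a batch of jobs. The CAMR scheme of Konstantinidis and Ramamoorthy \cite{CAMR,KR} attains the same load with far fewer jobs and is formulated for arbitrary aggregate functions. In both schemes, each owner of a job stores a fraction $r/(r+1)$ of it. If jobs are too large for this, a server may hold just one of the $N$ subfiles of a job, and it then has nothing to combine locally.

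For sums there is a remedy: servers can mix values of different jobs, and the reducer can cancel the interference. Maxima, saturating counters, top-$k$ lists and unions of partitions admit no such cancellation. This raises a basic question about the model of \cite{CAMR}. Are associativity and commutativity enough to obtain the gains that are available to sums?

The generic way to turn a symmetric function into sums is to compute the histogram of its inputs. This underlies the type-threshold functions of Giridhar and Kumar \cite{GK} and the general scheme of Wang, Jeon and Gastpar \cite{WJG}. It takes $2^b$ sums for $b$-bit words, which is useless once a word can hold an index in $[N]=\{1,\dots,N\}$. The algebraic classification of communication problems in \cite{RTT} likewise keeps the monoid fixed. Closest in spirit to our work are the theorems that turnstile streaming algorithms can be replaced by linear sketches \cite{LNW,KP}. They assume that the algorithm already supports deletions, which is what a combiner lacks.

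\subsection{Main contributions of our work}

We answer the question affirmatively, with an overhead polynomial in $b$ and $\log N$. Our shuffles are interactive, use common randomness, never err, and are charged for their expected length on long intermediate values. Local computation is not restricted.

First, on every placement, every finite aggregate function reduces to broadcasting $O(b^3\log N)$ inputs and computing $2b$ counts (Theorem~\ref{thm:red}). The product of the broadcast inputs acts as a catalyst, in whose presence the remaining inputs behave like integer vectors. We call the scheme \emph{catalytically linearized aggregated MapReduce} (CLAM).

Second, we classify all finite aggregate functions. On every placement, and up to factors and additive terms polynomial in $b$ and $\log N$, each one is as hard as a single counter with a threshold and a modulus (Theorem~\ref{thm:class}). The comparison is with arbitrary interactive, nonlinear shuffles.

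Third, for independent inputs with known laws, the reduction needs neither interaction nor an additive term, at the price of a small probability of a detected erasure (Theorem~\ref{thm:ind}).

Finally, we apply the reductions to a suitable placement of many evenly spread jobs (Theorem~\ref{thm:spread}). With $r=\Theta(\log N)$ and $b=O(\log N)$, the load of every combiner is $O(\log^4N)$, whereas coded delivery of all values costs $\Omega(N/\log N)$.

We credit the tools that we borrow where they are used. Proofs not given in the main text are in the Appendix. Logarithms are to base two.

\section{Problem Formulation}

There are $K$ servers $U_1,\dots,U_K$ and $J$ jobs, each with $N\ge2$ subfiles and $Q=K$ output functions. A \emph{placement} stores subfile $n$ of job $j$ on a nonempty set $S_{j,n}$ of servers.

\begin{definition}
An \emph{aggregate function} is the product in a finite commutative monoid $\cS$ with $|\cS|\ge2$ and identity $1$. Its word length is $b=\lceil\log|\cS|\rceil$.
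\end{definition}

If an associative and commutative operation has no identity, adjoining one adds at most one bit. Throughout, we write
\[
h=\lceil\log N\rceil,\qquad \ell=b+\lceil\log(N+1)\rceil .
\]

The servers in $S_{j,n}$ know the intermediate values $\nu^{(j)}_{k,n}\in\cS^W$ for all $k\in[K]$. Each value has $B=bW$ bits. Server $U_k$ must output the wordwise product $\prod_n\nu^{(j)}_{k,n}$ for every $j$. A \emph{cell} is a choice of a job, a reducer and a word position. It has $N$ \emph{inputs}, denoted $x_1,\dots,x_N$.

\begin{example}\label{ex:run}
Each subfile reports its best score $a\in\{0,\dots,N-1\}$ and a tally $c\in\Z_N$ of the records attaining it. The product of $(a,c)$ and $(a',c')$ is $(a,c+c')$ if $a=a'$, and otherwise it is the pair with the higher score. Here $b=\lceil2\log N\rceil$, and a histogram has $N^2$ entries.
\end{example}

A shuffle is a protocol on a shared broadcast link. The transcript and the common randomness determine whether it has ended and who sends the next bit. Outputs must always be correct.

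\begin{definition}
The \emph{cost} of a shuffle is the maximum, over all inputs, of the expected number of transmitted bits divided by the number $JKW$ of cells. For a given placement, $C(\cS)$ is the infimum of the cost over $W$ and over all shuffles. The \emph{communication load}, normalized by $JQB$ as in \cite{CAMR}, is the cost divided by $b$.
\end{definition}

The same definition applies to any function of the inputs of a cell. A \emph{count} takes $N$ bits to their integer sum, and $\Ccnt$ denotes its optimal cost. Shuffles can be composed by passing to a common multiple of their values of $W$.

We often \emph{announce} selected inputs to all servers. To do so, designate one holder for each subfile and group the cells of each pair $(j,k)$ into blocks of $N$. In each block, a holder sends a flag, a position and a value for each input it announces, followed by one closing bit. A round of announcements thus costs one bit per cell, plus at most $\ell+1$ bits per announced input.

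\section{Description of the CLAM Scheme}

We start with two facts about commutative monoids. Write $x\mid z$ if $z=xy$ for some $y\in\cS$. The first fact says that a random subproduct is divisible by most inputs. It joins a pigeonhole argument, familiar from integer Carath\'eodory bounds \cite{ES}, to the sampling method of Clarkson \cite{Cl,GW}.

\begin{lemma}\label{lem:sample}
Let $Y_1,\dots,Y_m$ be independent, possibly constant, elements of $\cS$. Let $z$ be the product of a sample that contains each index independently with probability $\rho>0$, independently of the $Y_n$. Put $\varphi(x)=\Pr[x\nmid z]$. Then $\sum_n\E\,\varphi(Y_n)\le b/\rho$.
\end{lemma}

The second fact is the core of the paper. Set $M=b(b+1)$.

\begin{definition}
An element $u$ is a \emph{catalyst} for $\Pi\subseteq\cS$ if $u=u'u''$, where each of $u'$ and $u''$ is divisible by every product of at most $M$ elements of $\Pi$, repetitions allowed.
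\end{definition}

\begin{lemma}\label{lem:lin}
For every $\Pi\subseteq\cS$ there is a map $v_\Pi:\Pi\to\{-1,0,1\}^b$ with the following property. If $u$ is a catalyst for $\Pi$, and $(x_i)$ and $(x'_i)$ are finite lists in $\Pi$, then
\[
\sum_i v_\Pi(x_i)=\sum_i v_\Pi(x'_i)
\ \Longrightarrow\
u\prod_i x_i=u\prod_i x'_i .
\]
\end{lemma}

The hypothesis on $u$ concerns only $O(b^2)$ factors, while the lists may be arbitrarily long. The servers agree on the maps $v_\Pi$ in advance.

\begin{example}
In Example~\ref{ex:run}, $(a,c)\mid(a',c')$ exactly when $a\le a'$. Let $\Pi$ consist of the pairs of score at most $a^*$. Its catalysts are the pairs of score at least $a^*$. We may let $v_\Pi(a,c)$ be the binary expansion of $c$ if $a=a^*$, and zero otherwise.

The catalyst cannot be dropped. Suppose that a sum $\sum v(x_n)$ in some abelian group determined the product of every list of at most $N$ pairs. Consider the $N^N$ lists with one pair of each score. If two have equal sums, their top pairs agree; remove these and repeat. Hence all the sums are distinct, and they need $N\log N$ bits.
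\end{example}

\subsection{Job assignment and file placement}

CLAM runs on any placement and uses a shuffle for counts as a subroutine. Our explicit bounds concern the following case.

\begin{definition}
Let $K=Nr$. A placement is \emph{evenly spread} if, for each job $j$, the sets $S_{j,1},\dots,S_{j,N}$ partition the servers into sets of size $r$.
\end{definition}

Each server then stores the fraction $\mu=1/N$ of every job.

\begin{lemma}\label{lem:count}
Let $N\ge4$ and $r$ be powers of two. There is an evenly spread placement of $J\le4^rN^{O(\log\log N)}$ jobs on which a deterministic one-round shuffle computes counts at cost $O(N^{3/r}(\log N)^3/r)$.
\end{lemma}

We need this lemma only as a subroutine and have not optimized it. The code is the transpose of a multiplicity code \cite{WY,KSY}, and it is multicast with the single parity-check design of \cite{CAMR}.

\subsection{Map phase}

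Each server maps all its subfiles for all output functions. The steps below are carried out in all cells in parallel, so we describe one cell.

\subsection{Shuffle phase}

Fix a number of rounds $t\ge1$ and put $R=4M$. The servers maintain $R$ public \emph{bins} $z_1,\dots,z_R\in\cS$, all initially $1$, and the set
\[
\Pi=\{x\in\cS:\ x\text{ divides at least }3M\text{ of the bins}\}.
\]
An input is \emph{active} if it has not been announced and is not in $\Pi$. Its holders can test this locally.

\emph{1) Stage 1:} In round $i=1,\dots,t$, each active input is announced independently with probability $p_i=N^{i/t-1}$. Each announced input is multiplied into an independent, uniformly random bin.

Bins only gain factors, so $\Pi$ only grows. Since $p_t=1$, every unannounced input lies in the final set $\Pi$.

The product $u=z_1\cdots z_R$ of the announced inputs is a catalyst for $\Pi$. To see this, let $u'$ and $u''$ be the products of the two halves of the bins. An element of $\Pi$ divides at least $M$ bins in each half. Any $M$ such elements can therefore be assigned greedily to distinct bins of that half which they divide.

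\emph{2) Stage 2:} The servers deliver to the reducer the vector
\[
V=\sum_{n\text{ unannounced}}v_\Pi(x_n).
\]
Each coordinate is the difference of two counts, so this takes $2b$ counts, run in parallel.

\begin{example}
In Example~\ref{ex:run}, Stage 1 ends with a score $a^*$, the $3M$-th highest among the bins, that no unannounced input exceeds. Stage 2 adds the unannounced tallies of score $a^*$.
\end{example}

\subsection{Reduce phase}

The reducer finds any list $(x'_i)$ in $\Pi$ with $\sum_i v_\Pi(x'_i)=V$ and outputs $u\prod_i x'_i$. The unannounced inputs form such a list. By Lemma~\ref{lem:lin}, every choice gives $x_1\cdots x_N$.

\section{Communication Load Analysis}

All implied constants in this section are absolute.

\begin{theorem}\label{thm:red}
For every placement, every $\cS$ and every $t\ge1$, CLAM uses $t$ rounds of announcements followed by $2b$ parallel counts. It announces at most $16tb^2(b+1)N^{1/t}$ inputs per cell in expectation. In particular,
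\[
C(\cS)\le2b\,\Ccnt+O(b^3\ell\log N).
\]
\end{theorem}

\begin{proof}
Condition on the history before round $i$. In this round each bin receives a sample of the active inputs at rate $p_i/R$. By Lemma~\ref{lem:sample}, the expected number of pairs (active input, bin) in which the input does not divide the updated bin is at most $bR^2/p_i$. An input that stays active belongs to more than $M$ such pairs. Hence at most $4bR/p_i$ inputs stay active in expectation.

It follows that round $i+1$ announces at most $4bRN^{1/t}$ inputs in expectation. Round $1$ announces at most $N^{1/t}$. For the last claim take $t=h$, so that $N^{1/t}\le2$.
\end{proof}

Exact counts are more than some aggregate functions need. The \emph{index} of $x\in\cS$ is the least $i\ge0$ such that $x^i=x^{i+p}$ for some $p\ge1$, and its \emph{period} is the least such $p$. The index $\theta$ of $\cS$ is the largest index of an element. The period $\pi$ of $\cS$ is the least common multiple of the periods of its elements. Let $C_{\theta,\pi}$ be the optimal cost of the \emph{counter} that maps $N$ bits with sum $c$ to
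\[
(\min\{c,\theta\},\ c\bmod\pi).
\]

\begin{theorem}\label{thm:class}
For every placement and every $\cS$ with index $\theta$ and period $\pi$,
\[
\frac{C_{\theta,\pi}}{h+2}\ \le\ C(\cS)\ \le\ O(\ell^3)\,C_{\theta,\pi}+O(\ell^6).
\]
\end{theorem}

The additive terms come from uncoded broadcasts, which enjoy no multicast gain. They can be avoided when the inputs are independent.

\begin{theorem}\label{thm:ind}
Suppose that the inputs of each cell are independent, with known but otherwise arbitrary laws. Let $0<\delta<1$ and $\lambda=\ell+\lceil\log(1/\delta)\rceil$. From $O(\lambda^5)$ parallel counts and no other communication, the reducer either outputs the correct product or declares an erasure. The erasure probability is at most $\delta$ per cell.
\end{theorem}

To state the consequences, let all inputs be independent, with known laws that may depend on $(j,k,n)$. Take the infimum of the average cost over shuffles that are always correct, and let $\Cind(\cS)$ be the supremum of this quantity over the laws. Clearly $\Cind(\cS)\le C(\cS)$. Put $\tau=N$ if $\pi>1$ and $\tau=\min\{\theta,N\}$ otherwise. Since $|\cS|\ge2$, we have $\tau\ge1$.

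\begin{theorem}\label{thm:spread}
On every evenly spread placement, with any number of jobs,
\begin{equation}\label{eq:lower}
C(\cS)\ge\Cind(\cS)\ge\tfrac14\big((\tau+1)^{1/r}-1\big).
\end{equation}
If $N\ge4$ and $r$ are powers of two, then on the placement of Lemma~\ref{lem:count} every $\cS$ satisfies
\begin{align}
C(\cS)&=O\!\Big(\frac{bN^{3/r}\log^3N}{r}+b^3\ell\log N\Big),\label{eq:worst}\\
\Cind(\cS)&=O\!\Big(\frac{(b+\log K)^8N^{3/r}}{r}\Big).\label{eq:avg}
\end{align}
\end{theorem}

\begin{proof}
Bound \eqref{eq:lower} is proved in the Appendix. Bound \eqref{eq:worst} combines Theorem~\ref{thm:red} with Lemma~\ref{lem:count}.

For \eqref{eq:avg}, combine Lemma~\ref{lem:count} with Theorem~\ref{thm:ind} at $\delta=K^{-2}$. Each reducer then lists its erased cells, in blocks of $K$ cells, and all inputs of those cells are sent uncoded. This adds at most $1/K+\delta(1+\log K+Nb)=O(b/r)$ bits per cell.
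\end{proof}

\section{Comparison With Other Schemes}

With $r=\mu K$, CCDC and CAMR have load $(1-\mu)(r+1)/r$. They use $\binom{K}{r+1}$ and $(K/(r+1))^r$ jobs respectively, and they place a fraction $r/(r+1)$ of a job on a single server. Our worst-case bound does not improve on this load when such a placement is possible.

On an evenly spread placement, local combining is unavailable. A one-round shuffle that delivers every intermediate value has load at least $N(1-\mu)/r=(N-1)/r$ \cite{CDC}. A histogram uses $|\cS|$ counts, which is already $N^2$ in Example~\ref{ex:run}. For $r=\Theta(\log N)$ and $b=O(\log N)$, bound \eqref{eq:worst} instead gives load $O(\log^4N)$ for every aggregate function.

For $r\ge\log N$, bounds \eqref{eq:lower} and \eqref{eq:avg} give
\[
\Omega(1/r)\le\Cind(\cS)\le O\big((b+\log K)^8/r\big)
\]
on the placement of Lemma~\ref{lem:count}. Thus, for independent inputs with known laws, every aggregate function obtains both the aggregation gain $N$ and the multicast gain $r$, up to a factor polynomial in $b$ and $\log K$. Up to such a factor, this is optimal for the worst laws.

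Small replication separates the aggregate functions. Fix $r$, let $b$ be polylogarithmic in $N$, and take any evenly spread placement. Then $C(\cS)$ is polylogarithmic in $N$ if and only if $\tau$ is. Necessity follows from \eqref{eq:lower}. For sufficiency, note that $\tau<N$ forces $\pi=1$ and $\theta=\tau$. The holders can announce their ones in turn until $\theta$ have been heard, so $C_{\theta,1}=O(\theta\log N)$ and Theorem~\ref{thm:class} applies.

Our bounds are asymptotic, and we do not bound the time needed to find the maps $v_\Pi$ or to decode. We leave open whether the overhead in the load can be made independent of $b$, and whether the additive term in \eqref{eq:worst} is necessary.

\appendix

We use the following Chernoff bounds \cite{MU} for a sum $Y$ of independent indicators with mean $\bar y$:
\[
\Pr[Y\le\bar y/2]\le\exp(-\bar y/8),\quad
\Pr[Y\ge s]\le2^{-s}\ \ (s\ge6\bar y).
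\]

\subsection*{Proof of Lemma~\ref{lem:sample}}

In any list, let $I$ be the set of positions whose entry does not divide the product of the other entries. Distinct subsets $A,A'$ of $I$ have distinct products, since otherwise an entry in, say, $A\setminus A'$ would divide the product over $A'$. Hence $|I|\le b$.

Apply this to the sample. Let $z_{-n}$ be its product with index $n$ omitted. The variables $z_{-n}$ and $Y_n$ and the event that $n$ is sampled are independent, so
\[
b\ge\rho\sum_n\Pr[Y_n\nmid z_{-n}]\ge\rho\sum_n\E\,\varphi(Y_n).
\]
The last step uses $z_{-n}\mid z$, which gives $\Pr[x\nmid z_{-n}]\ge\varphi(x)$ for every fixed $x$. \qed

\subsection*{Proof of Lemma~\ref{lem:lin}}

We use the Steinitz lemma in the form of \cite{GS}: vectors of norm at most $1$ in a $d$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $d$. It is used similarly to confine integer walks in \cite{EW}.

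\emph{Choice of coordinates.} For $g\in\Pi^d$ and a nonnegative integer vector $a$, write $g^a=\prod_ig_i^{a_i}$. For $d\le b+1$, call $g$ \emph{free} if, for every product $w$ of at most $b+1-d$ elements of $\Pi$, the $2^d$ elements $wg^a$ with $a\in\{0,1\}^d$ are distinct. The empty tuple is free. Taking $w=1$ shows that a free tuple has $d\le b$. Fix a free tuple $g$ of maximum length $d$.

Let $x\in\Pi$. The tuple $(g,x)$ is not free. So for some product $w_x$ of at most $b-d$ elements of $\Pi$, two of the elements $w_xx^\epsilon g^a$ with $(a,\epsilon)\in\{0,1\}^{d+1}$ coincide. Their values of $\epsilon$ differ, because $g$ is free and both $w_x$ and $w_xx$ are products of at most $b+1-d$ elements of $\Pi$. Hence
\begin{equation}\label{eq:rel}
w_x\,x\,g^{a_x}=w_x\,g^{a'_x}\quad\text{for some }a_x,a'_x\in\{0,1\}^d .
\end{equation}
Put $v(x)=a'_x-a_x$, and pad it with zeros to define $v_\Pi(x)$.

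\emph{One step.} Let $u=u'u''$ be a catalyst. Then $w_x\mid u'$ for all $x\in\Pi$. Multiplying \eqref{eq:rel} by a cofactor of $w_x$ in $u'$ and by $g^{e-a_x}$ gives
\begin{equation}\label{eq:step}
x\,u'g^{e}=u'g^{e+v(x)}
\end{equation}
for every integer vector $e$ whose coordinates are all at least $1$.

\emph{The whole list.} The vectors $v(x_i)$ and $-v(x'_i)$ together sum to zero and have $\ell_\infty$-norm at most $1$. Order them by the Steinitz lemma and add them successively to $e_0=(d+1,\dots,d+1)$. This gives a walk $e_0,e_1,\dots,e_T=e_0$ whose coordinates never fall below $1$.

Put $s_j=u'g^{e_j}$. If step $j$ adds $v(x)$, then \eqref{eq:step} gives $xs_{j-1}=s_j$. If it adds $-v(x')$, then \eqref{eq:step} at $e_j$ gives $s_{j-1}=x's_j$. By induction, $s_0$ times the $x_i$ used in the first $j$ steps equals $s_j$ times the $x'_i$ used in those steps. At $j=T$ this reads
\[
u'g^{e_0}\prod_ix_i=u'g^{e_0}\prod_ix'_i .
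\]
Finally, $g^{e_0}$ is a product of $d(d+1)\le M$ elements of $\Pi$, so it divides $u''$. Multiplying by a cofactor completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:class}}

\emph{Lower bound.} Encode the bit $0$ as the identity and the bit $1$ as $x$. A shuffle for $\cS$ then returns $x^c$. This element determines $c$ modulo the period of $x$. If $x$ has index $\theta$, it also determines $\min\{c,\theta\}$.

Choose elements one at a time so that the least common multiple of their periods increases, until it equals $\pi$ or exceeds $N$. It at least doubles each time, so at most $h+1$ elements are chosen. They determine $c\bmod\pi$. With one more element, of index $\theta$, we get $C_{\theta,\pi}\le(h+2)C(\cS)$.

\emph{Upper bound, first part.} We compute and publish the product $u$ of some \emph{selected} inputs, such that $x_n^\theta\mid u$ for every unselected input. If $\theta=0$, take $u=1$. Otherwise start with $u=1$, and call an input \emph{open} if it is unselected and $x_n^\theta\nmid u$. Put $D=128\ell$. Round $i=1,\dots,h$ has three steps.
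\begin{enumerate}
\item Independently, each open input is selected with probability $p_i=2^{i-h}$ and, if selected, joins one of $D$ groups uniformly at random.
\item With one counter per group, the reducer finds the groups with at least $\theta$ members and broadcasts their names. The members of these groups are announced.
\item CLAM with $t=h$ is run on the members of the other groups. Each of its counts is a sum of $D$ counts smaller than $\theta$, which are obtained from counters. The reducer multiplies $u$ by the product of all inputs selected in this round and broadcasts the result.
\end{enumerate}
Since $p_h=1$, no input is open at the end. It remains to bound the announcements in step 2.

We claim that in any list at most $4b\theta$ entries $y$ are such that $y^\theta$ does not divide the product of the list. Distribute the list at random into $2\theta$ bins. By Lemma~\ref{lem:sample}, the expected number of pairs (entry, bin) in which divisibility fails is at most $4b\theta^2$. Each entry in question divides fewer than $\theta$ bin products, so it always belongs to more than $\theta$ such pairs. This proves the claim.

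Put $s=8\theta\ell$ and condition on the history before round $i$. For $z\in\cS$, let $A_z$ be the set of open inputs with $x_n^\theta\nmid z$. If $|A_z|>s/p_i$, the probability that at most $s/2$ of them are selected is at most $\exp(-\ell)$. When $z$ is the updated $u$, the claim shows that at most $4b\theta\le s/2$ members of $A_z$ are selected. A union bound over $z$ now shows that at most $s/p_i$ inputs stay open, except with probability $2^b\exp(-\ell)\le1/N$.

Outside this exceptional event, the size $Y$ of a group in the next round has mean $\bar y\le2s/D=\theta/8$. The same holds in round $1$. Then
\[
\E[Y\mathbf 1_{Y\ge\theta}]\le2^{-\theta}\E[Y2^Y]\le2^{1-\theta}\bar y\exp(\bar y)\le1 .
\]
The exceptional event contributes at most $N\cdot(1/N)$. So step 2 announces at most $D+1$ inputs per round in expectation. Altogether the rounds use $hD(2b+1)=O(\ell^3)$ counters and, by Theorem~\ref{thm:red}, $O(hD\ell+h^2b^3\ell)=O(\ell^6)$ further bits.

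\emph{Upper bound, second part.} If $x^\theta\mid u$, then $ux^\pi=u$. So multiplication by $x$ is a permutation of $u\cS$ whose order divides $\pi$. These permutations generate an abelian group $\Gamma$ that depends only on $u$. Each $\gamma\in\Gamma$ satisfies $\gamma(uy)=\gamma(u)y$ and is therefore determined by $\gamma(u)$. Hence $|\Gamma|\le2^b$.

Write $\Gamma$ as a product of cyclic groups of orders $n_i\ge2$. The coordinates of an element take $\sum_i\lceil\log n_i\rceil\le2b$ binary digits. Count each digit modulo $\pi$ over the unselected inputs, using $2b$ counters. Each $n_i$ divides $\pi$, so these counts determine the product $\gamma\in\Gamma$ of the unselected inputs. The reducer outputs $\gamma(u)$. \qed

\subsection*{Proof of Theorem~\ref{thm:ind}}

Put $R=128\lambda^2$ and $s=54bRh$. Using common randomness, give each $n$ an independent level and an independent uniform label in $[R]$. Level $0$ has probability $2^{-h}$, and level $i\in[h]$ has probability $p_i=2^{i-1-h}$. Thus $p_i$ is also the probability of a level below $i$.

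Let $z_{i,a}$ be the product of the inputs with level below $i$ and label $a$, and put $u_i=\prod_az_{i,a}$. The desired output is $u_{h+1}$. For $i\in[h]$ define
\[
\Pi_i=\{x:\ \Pr[x\nmid z_{i,1}]\le1/8\}.
\]
These sets depend only on the known laws. An input is \emph{exceptional} if it has level $0$, or if it has level $i\ge1$ and lies outside $\Pi_i$.

\emph{The counts.} One count gives the number of exceptional inputs. Next, assign to the at most $2^\ell$ pairs $(n,x)$ vectors in $\F_2^{2s\ell}$, any $2s$ of which are linearly independent. A greedy choice works, because each new vector must avoid at most $2^{\ell(2s-1)}$ sums. From $2s\ell$ counts the reducer learns the sum of the vectors of the exceptional pairs $(n,x_n)$. This identifies those pairs if there are at most $s$ of them. Finally, for each $i\in[h]$, another $2b$ counts give the sum of $v_{\Pi_i}$ over the remaining inputs of level $i$. The total is $O(\lambda^5)$.

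\emph{Decoding.} If more than $s$ inputs are exceptional, the reducer declares an erasure. Otherwise it knows all of them, and hence $u_1$. Given $u_i$, it declares an erasure unless $u_i$ is a catalyst for $\Pi_i$. If it is, Lemma~\ref{lem:lin} and the exceptional inputs yield $u_{i+1}$. No output is ever wrong.

\emph{Erasure probability.} Lemma~\ref{lem:sample} with $\rho=p_i/R$ and Markov's inequality give $\sum_n\Pr[x_n\notin\Pi_i]\le8bR/p_i$. The expected number of exceptional inputs is therefore at most $1+8bRh\le s/6$. Inputs are exceptional independently, so their number exceeds $s$ with probability at most $2^{-s}\le\delta/2$.

Fix $i$ and $x\in\Pi_i$. For each $n$, consider the indicators of the possible triples (level, label, value). Exactly one of them is $1$, so they are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables, and it implies the Chernoff--Hoeffding bounds \cite{DR}. The indicators of the events $x\mid z_{i,a}$, $a\in[R]$, are such functions, and each has mean at least $7/8$. So $x$ fails to divide more than $R/4$ of the $z_{i,a}$ with probability at most $\exp(-R/32)$.

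The union over $i$ and $x$ has probability at most $h2^b\exp(-4\lambda^2)\le\delta/2$. Outside it, each $x\in\Pi_i$ divides at least $R/4\ge M$ of the $z_{i,a}$ in each half of $[R]$. As in Stage 1, every $u_i$ is then a catalyst for $\Pi_i$. \qed

\subsection*{Proof of Lemma~\ref{lem:count}}

For $r=1$, send all inputs uncoded. Otherwise let $q$ be the smaller of $r$ and the least power of two that is at least $\log N$. Set
\begin{gather*}
w=\log q,\qquad m=\log N+w,\qquad \beta=\log N+1\le m,\\
s_0=3m,\quad \Delta=qs_0-1,\quad s=\Big\lceil\frac{\Delta+s_0}2\Big\rceil,\quad \sigma=s+\beta .
\end{gather*}
Let $\mathcal F$ be the module of homogeneous polynomials of degree $\Delta$ in $m$ variables over $\Z_{2^\beta}$. It is free of rank $J_0=\binom{\Delta+m-1}{m-1}$. Write $f^{(a)}$ for a Hasse derivative, and identify $\F_2^m$ with $\{0,1\}^m$ when evaluating polynomials.

We use the multiplicity Schwartz--Zippel lemma \cite{DKSS}: a nonzero polynomial over a field that vanishes to order $e$ at every point of a grid $A^n$ has degree at least $e|A|$. The idea of recovering values over an extension field from derivatives on a subfield grid appears in \cite{BGKM}.

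\emph{A basis of functionals.} For each $w$-dimensional subspace $H\subseteq\F_2^m$, fix a basis $\eta_1,\dots,\eta_w\in\{0,1\}^m$. An \emph{$H$-functional} maps $f$ to one coefficient of the polynomial $f^{(a)}(\sum_it_i\eta_i)$ in $t_1,\dots,t_w$, for some $|a|<s_0$.

Suppose that all these functionals, for all $H$, vanish on $f$ modulo $2$. Every point of $\F_q^m$ is an $\F_q$-combination of $w$ binary vectors, so it lies in the $\F_q$-span of some $H$. Thus $f\bmod2$ vanishes to order $s_0$ on $\F_q^m$, and it is zero because $\Delta<qs_0$. We can therefore choose $J_0$ of the functionals whose matrix has odd determinant. Call them $\psi_j$, let $H_j$ be their subspaces, and let $f_j\in\mathcal F$ be the dual basis.

\emph{Local formulas.} Let $Z=x_0+H$ be a coset. Suppose that $f^{(a)}(x)=0$ for all $x\in Z$ and $|a|<\sigma$. By Taylor expansion and $2^\beta=0$, the polynomial $f$ vanishes to order $s$ at every point congruent modulo $2$ to a point of $Z$. For $|a|<s_0$, the polynomial
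\[
P(t)=f^{(a)}\Big(x_0+\sum_it_i\eta_i\Big)
\]
thus vanishes to order $s-|a|$ on $\{0,1\}^w$. Its degree is at most $\Delta-|a|<2(s-|a|)$. If $P\ne0$, dividing out the largest power of two and reducing modulo $2$ contradicts \cite{DKSS}. So $P=0$. Its part of degree $\Delta-|a|$ is $f^{(a)}(\sum_it_i\eta_i)$, and hence all $H$-functionals vanish on $f$.

Consequently $\psi_j$ factors through the map that lists the derivatives of order below $\sigma$ on any one coset of $H_j$. Over $\Z_{2^\beta}$, a linear functional on a submodule extends to the whole module. So there are coefficients $\kappa_{j,x,a}$ such that, for every coset $Z$ of $H_j$,
\[
\psi_j(f)=\sum_{x\in Z}\ \sum_{|a|<\sigma}\kappa_{j,x,a}f^{(a)}(x).
\]

\emph{The code.} Consider $2^m$ virtual servers $x\in\F_2^m$ and $J_0$ jobs. Index the $N$ subfiles of job $j$ by the cosets of $H_j$, and store each subfile on the $q$ points of its coset. Fix a reducer and a word position, and let $\xi_{j,Z}$ be the input bits. Virtual server $x$ computes
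\[
y_{x,a}=\sum_j\kappa_{j,x,a}\,\xi_{j,x+H_j},\qquad|a|<\sigma .
\]
From these symbols the reducer obtains
\[
\sum_{x,a}y_{x,a}f_j^{(a)}(x)=\sum_{j'}\sum_Z\xi_{j',Z}\,\psi_{j'}(f_j)=\sum_Z\xi_{j,Z}.
\]
This is the exact count, since $N<2^\beta$.

For $1\le i<m$ we have $2(\sigma+i)\le\Delta+i+2s_0$ and $\Delta+i\ge qs_0$. The number of symbols per cell is therefore
\begin{align*}
\frac{2^m}{J_0}\binom{\sigma+m-1}{m}
&=\frac{2\sigma}{m}\prod_{i=1}^{m-1}\frac{2(\sigma+i)}{\Delta+i}\\
&\le(3q+5)(1+2/q)^m=O(qN^{3/q}).
\end{align*}

\emph{Multicasting.} Put $G=r/q$, so that $K=G2^m$. If $G=1$, the virtual servers are the servers, and they send their symbols directly. Otherwise $G$ is even. Label the servers by $[G]\times\F_2^m$, and identify $c\in(\F_2^m)^G$ with the group of servers $\{(i,c_i):i\in[G]\}$. Call $c$ a codeword if $\sum_ic_i=0$.

For each codeword $c$ with $c_1=0$, the $2^m$ codewords $c+(x,\dots,x)$ partition the servers. Let them act as the virtual servers of a separate set of $J_0$ jobs, with every member storing the data of its virtual server. The placement is evenly spread, and each codeword is used once.

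Server $(i,x)$ needs one chunk of symbols from each codeword $c$ with $c_i\ne x$. Replacing $c_i$ by $x$ gives a non-codeword whose other $G-1$ members know this chunk. Each member of each non-codeword needs exactly one chunk in this way. As in \cite[Lemma~2]{CAMR}, split every chunk among the $G-1$ members that know it, and let each member broadcast the XOR of its pieces. This divides the traffic by $G-1$.

In both cases the cost is $O(\beta q^2N^{3/q}/r)$. Since $q<2\log N$ and $N^{3/q}\le8N^{3/r}$, this is the stated bound. Finally, $J_0\le\binom{(3q+1)m}{m}=N^{O(\log\log N)}$. If $G\ge2$, then $m\le2q$, so there are $2^{m(G-2)}\le4^r$ sets of jobs. \qed

\subsection*{Proof of the Lower Bound \eqref{eq:lower}}

We apply a cut-set bound to a random set of servers, in the manner of Katz and Trevisan \cite{KT}. By the definition of $\tau$, some $x$ satisfies $x^c\ne x^{c+1}$ for all $0\le c<\tau$. Let the inputs with $n\le\tau$ be independent and uniform on $\{1,x\}$, and let all other inputs be $1$.

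For a set $T$ of servers, call $(j,k)$ \emph{exposed} if $U_k\notin T$ and $S_{j,n}\subseteq T$ for some $n\le\tau$. Choose one such $n$ for each exposed pair, and let $X$ collect the corresponding values $\nu^{(j)}_{k,n}$. Fix all other inputs and the common randomness.

No server outside $T$ sees any part of $X$. So the string of bits sent by $T$ determines the transcript, and these strings form a prefix-free set. The transcript determines the outputs of the servers outside $T$. By the choice of $x$, those outputs determine $X$. Hence $T$ sends, on average, at least $W$ bits per exposed pair.

Now put each server in $T$ independently with probability $p=(\tau+1)^{-1/r}$. In expectation $T$ sends a fraction $p$ of all bits. If $\tau\ge2$, at least $\tau-1$ of the disjoint sets $S_{j,n}$ with $n\le\tau$ avoid $U_k$. So $(j,k)$ is exposed with probability at least
\[
(1-p)\Big(1-\Big(\frac{\tau}{\tau+1}\Big)^{\tau-1}\Big)\ge\frac{1-p}{3}.
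\]
If $\tau=1$, at least half of the pairs have $U_k\notin S_{j,1}$, and each of these is exposed with probability $(1-p)/2$. In both cases the average cost is at least $(1-p)/(4p)$, which is \eqref{eq:lower}. \qed

\end{document}
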